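# A Short Convergence Proof for Low-Rank Principal Eigenmatrix Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-truncated power method SMART-PM estimates a leading eigenvector whose matricization has low rank. We give a short, self-contained proof of its convergence theorem, due to Balasubramanian, Chen, Fan and Wu, with the original constants. The proof follows the angle between the iterate and the true eigenmatrix. It needs the Eckart–Young theorem and the concavity of the sine, but no eigenvalue or eigenvector perturbation theory. For every truncation rank $k\ge2$, we control the noise only on rank-$k$ projections, as the original statement asks, whereas the original argument uses larger projections. For $k=1$ we show that the printed statement is false, and prove it with rank-two projections.

## 1 Introduction

Principal Component Analysis (PCA) can be inconsistent in high dimensions unless the leading eigenvector has some structure. For sparse eigenvectors, Yuan and Zhang (2013) analyzed a power method that keeps only the largest coordinates at each step. Balasubramanian et al. (2019) considered eigenvectors that become low-rank matrices after reshaping, and truncated singular values instead. Their Theorem 1 says that, from a good initial point, the error decays geometrically to a level set by the noise on low-rank matrices. An earlier local result for rank-one truncation appears in Lee et al. (2016, Theorem IX.1).

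The only previous argument for this theorem that we know is the original one, which follows Yuan and Zhang. At each step it compresses the observed matrix and uses perturbation theory to locate the spectrum and leading eigenvector of the compression. It then quotes a power-method estimate relative to that auxiliary eigenvector and transfers the estimate back to the true one. Truncation is handled by a four-part decomposition built from products of projections, which need not commute. The final induction is referred to Yuan and Zhang.

In this paper we dispense with the auxiliary eigenvector and the four-part decomposition. Suppose the current angle to the truth is at most $\phi$, and let $g$ and $\varepsilon$ be the relative eigengap and noise level. After a single projection, the two halves of an iteration change this bound as follows:

$$
\phi\ \xrightarrow{\ \text{multiply}\ }\ \psi=\phi-g\sin\phi\cos\phi+\varepsilon\ \xrightarrow{\ \text{truncate}\ }\ \Big(1+\sqrt{\bar k/k}\Big)\psi ,
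$$

provided $\psi\le\phi$. Here $\bar k$ is the true rank. One tangent line to the sine then verifies the proviso and gives the theorem.

Several ingredients come from earlier work. Tracking an angle while treating noise as an additive error is the approach of Hardt and Price (2014). Dektor et al. (2025) also study rank-truncated power iteration through the angle to the eigenvector. Our singular-value inequality (7) is an instance of Lemma 2 of Jain et al. (2014), and we include its one-line proof. Restricting to the joint range of the iterates and the target is standard in that literature. What we add is the linear angle recursion above and the resulting derivation of the theorem.

The recent analyses of Kumar et al. (2026) and Hajłasz et al. (2026) concern coordinate truncation in different settings. The first uses fresh samples at each iteration. The second approximates a compressible eigenvector of the observed matrix itself.

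**Organization:** §2 recalls the model and the algorithm. §3 proves a lemma on the noise, states the theorem and treats the exception at $k=1$. §4 concludes. Appendix A contains the full proof of the theorem.

**Notation:** For $X,Y\in\mathbb R^{p\times p}$, let $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, with norm $\|X\|_F$. A *unit* matrix has $\|X\|_F=1$. Singular values are written $s_1\ge s_2\ge\cdots$ and padded with zeros, and $\rho(\cdot)$ is the spectral norm. The map $\operatorname{vec}$ stacks columns, and $\operatorname{mat}$ is its inverse. For a $p^2\times p^2$ matrix $A$, we put $A[X]=\operatorname{mat}(A\operatorname{vec}X)$.

The angle $\angle(X,Y)\in[0,\pi]$ between nonzero matrices is the spherical distance between their normalizations, so it obeys the triangle inequality. For unit matrices,

$$
\|X-Y\|_F=2\sin\frac{\angle(X,Y)}2=\sqrt{2-2\langle X,Y\rangle}.
$$

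We use the theorem of Eckart and Young (1936) in this form: if $\operatorname{rank}Z\le r$, then $\|Y-Z\|_F^2\ge\sum_{i>r}s_i(Y)^2$.

## 2 Low-Rank Principal Eigenmatrix Analysis

### 2.1 The Model and the Problem

We observe

$$
A=\bar A+E,
$$

where the signal $\bar A$ and the noise $E$ are real symmetric $p^2\times p^2$ matrices. Let $\bar x$ be a unit top eigenvector of $\bar A$. The goal is to estimate, up to sign, the *top eigenmatrix* $\bar X=\operatorname{mat}(\bar x)$.

### 2.2 The SMART-PM Algorithm

Let $T_k(M)$ retain the $k$ leading terms of a singular value decomposition (SVD) of $M$, with ties broken arbitrarily. From a unit matrix $X_0$, SMART-PM computes

$$
X_{t+1}=\frac{T_k(A[X_t])}{\|T_k(A[X_t])\|_F},\qquad t=0,1,2,\dots
$$

The original description also normalizes before truncating, which gives the same iterates.

## 3 Theoretical Analysis of SMART-PM

We begin with the assumption on the signal.

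**Assumption 1.** The largest eigenvalue $\lambda$ of $\bar A$ is positive, and $\Delta\lambda:=\lambda-\max_{j>1}|\lambda_j(\bar A)|>0$. The top eigenmatrix $\bar X$ has rank at most $\bar k$.

**Remark 1.** Balasubramanian et al. also require every eigenmatrix of $E$ to have full rank and a flat spectrum (their Assumption 2). The theorem does not need this.

For subspaces $U,V\subseteq\mathbb R^p$ with orthogonal projections $P_U,P_V$, define

$$
E_{UV}=(P_V\otimes P_U)\,E\,(P_V\otimes P_U),\qquad
\rho_m(E)=\max_{\dim U,\ \dim V\le m}\rho(E_{UV}).
$$

Enlarging $U$ or $V$ cannot decrease $\rho(E_{UV})$. Thus $\rho_k(E)$ is the best uniform bound on $\rho(E_{UV})$ over rank-$k$ projections, which is the noise level in the original statement. The first lemma shows that such a bound also controls somewhat larger ranks.

**Lemma 1.** *Let $m\ge2$, $\operatorname{rank}X\le m$ and $\operatorname{rank}W\le2m$. Then*

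$$
|\langle W,E[X]\rangle|\le\sqrt{10}\,\rho_m(E)\,\|W\|_F\|X\|_F .
$$

*Proof.* By grouping SVD terms, split $X$ into two orthogonal pieces $X^{(j)}$ of rank at most $\lceil m/2\rceil$, and $W$ into five orthogonal pieces $W^{(i)}$ of rank at most $\lfloor m/2\rfloor$. Zero pieces are allowed. This is possible because $5\lfloor m/2\rfloor\ge2m$, except when $m=3$. In that case use three pieces of rank at most one for $X$ and three of rank at most two for $W$.

Either way there are at most ten pairs $(W^{(i)},X^{(j)})$. The joint column space and the joint row space of each pair have dimension at most $m$. Hence

$$
|\langle W,E[X]\rangle|\le\rho_m(E)\sum_{i,j}\|W^{(i)}\|_F\|X^{(j)}\|_F ,
$$

and Cauchy–Schwarz finishes the proof. ∎

The convergence theorem is as follows.

**Theorem 1.** *Let Assumption 1 hold with $1\le\bar k\le k\le p$. Let $\eta\ge\rho_{\max\{k,2\}}(E)$ satisfy $\kappa:=\Delta\lambda/\eta>2$, and set*

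$$
\gamma=\frac{\lambda-\Delta\lambda+\eta}{\lambda-\eta},\qquad
\delta=\frac{\sqrt2}{\sqrt{1+(\kappa-2)^2}},
$$

*with $\kappa=\infty$ and $\delta=0$ if $\eta=0$. Let $X_0$ be a unit matrix of rank at most $k$ with $|\langle X_0,\bar X\rangle|\ge\theta+\delta$, where $\theta\in(0,1)$ and*

$$
\mu:=\sqrt{1+2\big((\bar k/k)^{1/2}+\bar k/k\big)}\ \sqrt{1-\tfrac12\theta(1+\theta)(1-\gamma^2)}<1 .
$$

*Then either*

$$
\sqrt{1-|\langle X_0,\bar X\rangle|}\le\frac{\sqrt{10}\,\delta}{1-\mu},\tag{1}
$$

*or all iterates are well defined and, for every $t\ge0$,*

$$
\sqrt{1-|\langle X_t,\bar X\rangle|}\le\mu^t\sqrt{1-|\langle X_0,\bar X\rangle|}+\frac{\sqrt{10}\,\delta}{1-\mu}.\tag{2}
$$

The proof, given in full in Appendix A, has two steps.

1. Lemma 2 bounds the angle to $\bar X$ after one iteration.
2. A tangent-line inequality converts this into a bound on $\|X_t-\bar X\|_F$, and induction gives (2).

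**Remark 2.** For $k\ge2$, the choice $\eta=\rho_k(E)$ gives Theorem 1 of Balasubramanian et al. as stated. Their argument actually projects onto spaces spanned by two consecutive iterates and $\bar X$, of dimension up to $2k+\bar k$. The choice $\eta=\rho_{2k+\bar k}(E)$ gives that reading of the theorem for every $k\ge1$.

The remaining case is $k=1$ with $\eta=\rho_1(E)$. There the statement fails, even under their Assumption 2.

**Example 1 (Rank-one projections do not suffice).** Let $p=2$, $k=\bar k=1$, $\bar X=e_1e_1^\top$ and $\bar A=\bar x\bar x^\top$, so that $\lambda=\Delta\lambda=1$. For $\tau,c>0$, define the symmetric noise matrix $E=\tau I+c\,J\otimes J$. That is,

$$
E[X]=\tau X+c\,JXJ^\top,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Its eigenmatrices solve $JWJ^\top=\pm W$. They are multiples of rotations or reflections, so they have full rank and equal singular values. Since $u^\top Ju=0$ for all $u$, every pair of lines $U,V$ has $\rho(E_{UV})=\tau$, whatever the value of $c$.

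Take $\eta=\tau$, $\theta=0.9$ and $X_0=e_1v^\top$ with $v=(24,7)^\top/25$. Then $\langle X_0,\bar X\rangle=0.96$, and the left side of (1) is $1/5$. As $\tau\to0$, we have $\delta\to0$ and $\mu^2\to0.725$. Fix $\tau$ so small that $\kappa>2$, $\mu<1$, $\delta\le0.06$ and $\sqrt{10}\,\delta/(1-\mu)<1/5$. Then (1) fails, and the right side of (2) at $t=1$ is below $2/5$.

Now let $c\to\infty$. The matrix $A[X_0]/c$ tends to $e_2(Jv)^\top$, which is a unit rank-one matrix orthogonal to $\bar X$. Hence $X_1$ has the same limit, and the left side of (2) at $t=1$ tends to $1$. So (2) also fails for large $c$.

## 4 Discussion

The proof uses $\mu$ and $\delta$ only through the two inequalities (8) below. It therefore gives somewhat more than Theorem 1. The condition on the initial overlap can be relaxed to $|\langle X_0,\bar X\rangle|\ge\theta$. Also, with $q=\sqrt{\bar k/k}$, the constants $\mu$ and $\sqrt{10}\,\delta$ can be replaced throughout by

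$$
(1+q)\Big(1-\frac{\theta(1+\theta)}2\cdot\frac{\Delta\lambda}{\lambda}\Big)
\qquad\text{and}\qquad
\sqrt5\,(1+q)\,\frac{\eta}{\lambda},
$$

which are no larger.

Bounding $\eta$ in a given noise model is a separate question. Lemma 1 of Balasubramanian et al. asserts that flat eigenmatrices imply $\rho(E_{UV})=O(\sqrt{k/p})\,\rho(E)$. That estimate is not part of their Theorem 1, and we neither use nor claim it. It needs further hypotheses: replacing $E$ by $E+cI$ preserves the eigenmatrices, but sends $\rho(E_{UV})/\rho(E)$ to $1$ as $c\to\infty$.

## References

Balasubramanian, K., E. Y. Chen, J. Fan, and X. Wu (2019). Low-rank principal eigenmatrix analysis. arXiv:1904.12369.

Dektor, A., P. DelMastro, E. Ye, R. Van Beeumen, and C. Yang (2025). Inexact subspace projection methods for low-rank tensor eigenvalue problems. arXiv:2502.19578.

Eckart, C. and G. Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika 1*(3), 211–218.

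Hajłasz, N., C. Musco, J. Weare, and R. J. Webber (2026). Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620.

Hardt, M. and E. Price (2014). The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*. arXiv:1311.2495.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*. arXiv:1410.5137.

Kumar, S., P. Sarkar, K. Tian, and P. Zhang (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Lee, K., N. Tian, and J. Romberg (2016). Fast and guaranteed blind multichannel deconvolution under a bilinear system model. arXiv:1610.06469.

Yuan, X.-T. and T. Zhang (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research 14*, 899–925.

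## Appendix A: Proof of Theorem 1

Dividing $\bar A$, $E$ and $\eta$ by $\lambda$ changes neither the iterates nor $\kappa,\gamma,\delta,\mu$. We therefore assume $\lambda=1$ and put

$$
g=\Delta\lambda\in(0,1],\qquad q=\sqrt{\bar k/k}\in(0,1],\qquad\varepsilon=\sqrt{10}\,\eta .
$$

For any matrix $Z$, write $Z_\perp=Z-\langle Z,\bar X\rangle\bar X$.

### A.1 The Angle after One Iteration

**Lemma 2.** *Let $X$ be a unit matrix of rank at most $k$ with $\angle(X,\bar X)\le\phi<\pi/2$, and put*

$$
\psi=\phi-g\sin\phi\cos\phi+\varepsilon\ \ge0.\tag{3}
$$

*If $\psi\le\phi$, then $H=T_k(A[X])$ is nonzero and $\angle(H,\bar X)\le(1+q)\psi$.*

*Proof.* Let $M=A[X]$. Let $P$ be the orthogonal projection of $\mathbb R^p$ onto the sum of the column spaces of $H$ and $\bar X$, so that $\operatorname{rank}P\le k+\bar k$. Put $Y=PM$. By the triangle inequality, it suffices to show that $Y$ and $H$ are nonzero and

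$$
\angle(Y,\bar X)\le\psi,\qquad\angle(H,Y)\le q\psi.\tag{4}
$$

*Multiplication.* Since $\bar A[\bar X]=\bar X=P\bar X$, we have

$$
Y=\langle X,\bar X\rangle\bar X+B+N,\qquad B=P\,\bar A[X_\perp],\quad N=P\,E[X].\tag{5}
$$

Here $\langle X,\bar X\rangle\ge\cos\phi$ and $\langle B,\bar X\rangle=0$, and Assumption 1 gives $\|B\|_F\le(1-g)\sin\phi$. Also $\operatorname{rank}N\le2k$ and $\|N\|_F^2=\langle N,E[X]\rangle$, so Lemma 1 with $m=\max\{k,2\}$ gives $\|N\|_F\le\varepsilon$.

By Cauchy–Schwarz, $\sin\psi\,\langle N,\bar X\rangle-\cos\psi\,\|N_\perp\|_F\ge-\varepsilon$. Using (5) and $0\le\psi\le\phi<\pi/2$, we obtain

$$
\begin{aligned}
\sin\psi\,\langle Y,\bar X\rangle-\cos\psi\,\|Y_\perp\|_F
&\ge\sin\psi\cos\phi-(1-g)\cos\psi\sin\phi-\varepsilon\\
&=g\sin\phi\cos\psi-\sin(\phi-\psi)-\varepsilon\\
&\ge g\sin\phi\cos\phi-(\phi-\psi)-\varepsilon=0 .
\end{aligned}\tag{6}
$$

Moreover $\langle Y,\bar X\rangle\ge\cos\phi-\varepsilon>0$, because $\psi\le\phi$ means $\varepsilon\le g\sin\phi\cos\phi$. Thus $Y$, $M$ and $H$ are nonzero, and (6) is the first bound in (4).

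*Truncation.* Let $R=Y-H=P(M-H)$. Since $PH=H$, the SVD of $M$ gives

$$
H^\top R=0,\qquad RH^\top=0,\qquad s_1(R)\le s_{k+1}(M)\le s_k(H).
$$

So SVDs of $H$ and $R$ together form an SVD of $Y$, in which $H$ carries the $k$ largest singular values. As $\operatorname{rank}Y\le k+\bar k$,

$$
\|R\|_F^2=\sum_{i=k+1}^{k+\bar k}s_i(Y)^2\le\frac{\bar k}{k}\sum_{i=\bar k+1}^{k+\bar k}s_i(Y)^2\le q^2\|Y_\perp\|_F^2 .\tag{7}
$$

The first inequality compares the average of $k$ numbers with the average of the smallest $\bar k$ of them. The second is Eckart–Young, since $Y-Y_\perp$ has rank at most $\bar k$.

Because $\langle H,R\rangle=0$, the angle $\angle(H,Y)$ is less than $\pi/2$, and

$$
\sin\angle(H,Y)=\frac{\|R\|_F}{\|Y\|_F}\le q\sin\angle(Y,\bar X)\le q\sin\psi\le\sin(q\psi).
$$

The last step is concavity of the sine. This is the second bound in (4). ∎

### A.2 The Error Analysis of SMART-PM

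*The constants.* Put $h=\theta(1+\theta)/2\in(0,1)$. We claim that

$$
(1+q)(1-gh)\le\mu,\qquad(1+q)\,\varepsilon\le\sqrt{20}\,\delta.\tag{8}
$$

For the first inequality, note that $(1+q)^2\le1+2(q+q^2)$. Convexity of the square and $0\le1-g\le\gamma$ give

$$
(1-gh)^2\le(1-h)+h(1-g)^2\le1-h(1-\gamma^2).
$$

For the second, $\kappa>2$ implies $1+(\kappa-2)^2\le\kappa^2$. Hence $\delta\ge\sqrt2/\kappa\ge\sqrt2\,\eta$, and so $\sqrt{20}\,\delta\ge2\varepsilon$.

*The induction.* Choose the sign of $\bar X$ so that $\langle X_0,\bar X\rangle\ge\theta$, and define

$$
b_0=\|X_0-\bar X\|_F,\qquad b_{t+1}=\mu b_t+\sqrt{20}\,\delta .
$$

Suppose (1) fails. Then $b_0>L:=\sqrt{20}\,\delta/(1-\mu)$, so $b_t=L+\mu^t(b_0-L)$ is nonincreasing. We show by induction that $X_t$ is defined and $\|X_t-\bar X\|_F\le b_t$. This holds at $t=0$.

Assume it holds at $t$, and define $\phi\in[0,\pi]$ by $2\sin(\phi/2)=b_t$. Then $\angle(X_t,\bar X)\le\phi$, and $b_t\le b_0$ gives $\cos\phi\ge\theta>0$. Let $\psi$ be given by (3). Since $\sin\phi\cos(\phi/2)=b_t(1+\cos\phi)/2$, the inequalities (8) yield

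$$
\begin{aligned}
b_t-(\phi-\psi)\cos\frac\phi2
&=\Big(1-g\,\frac{\cos\phi\,(1+\cos\phi)}2\Big)b_t+\varepsilon\cos\frac\phi2\\
&\le(1-gh)\,b_t+\varepsilon\ \le\ \frac{b_{t+1}}{1+q}.
\end{aligned}\tag{9}
$$

The right side is at most $b_t$, which forces $\psi\le\phi$. Lemma 2 therefore applies: $X_{t+1}$ is defined, and $\angle(X_{t+1},\bar X)\le(1+q)\psi<\pi$.

The function $u\mapsto2\sin(u/2)$ is increasing and concave on $[0,\pi]$, and vanishes at $0$. The left side of (9) is its tangent line at $\phi$, evaluated at $\psi$. Consequently

$$
\|X_{t+1}-\bar X\|_F\le2\sin\frac{(1+q)\psi}2\le(1+q)\cdot2\sin\frac\psi2\le b_{t+1},
$$

which completes the induction. Finally,

$$
\sqrt{1-|\langle X_t,\bar X\rangle|}\le\frac{\|X_t-\bar X\|_F}{\sqrt2}\le\frac{\mu^tb_0+L}{\sqrt2}
=\mu^t\sqrt{1-|\langle X_0,\bar X\rangle|}+\frac{\sqrt{10}\,\delta}{1-\mu}.
$$

This is (2). ∎
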